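# Near-Optimal Truthful Mechanisms for Server Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jobs arrive at a server one per time step and must be run without preemption. Each has a private value, length and maximum delay, drawn i.i.d. from a known distribution. Boodaghians, Fusco, Leonardi, Mansour and Mehta computed the best price menus for the earliest available slot, under an assumption on this distribution. Such menus can lose a factor linear in the largest deadline. We give a polynomial-time approximation scheme for revenue over *all* Bayesian truthful online mechanisms, including those that reorder waiting jobs or hold back finished ones. The distribution is arbitrary, truthfulness is exact, and no deadline or capacity is relaxed. The main step is an approximation scheme for the optimal online scheduler of weighted jobs with deadlines: a near-optimal scheduler can base its decisions on a state of logarithmically many bits. For any number of servers, the same guarantees hold in quasi-polynomial time.

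## 1 Introduction

A provider of computing time must decide both what to charge and what to run. Prices determine which jobs enter the system, and the schedule determines which promises can be kept. When value, length and urgency are all private, the provider faces a multi-dimensional mechanism design problem on top of a stochastic control problem.

Boodaghians et al. [1] asked for an efficient, truthful and revenue-maximizing way to sell time on one non-preemptive server. They solved the problem for price menus that offer the earliest available slot, assuming a monotonicity property of the job distribution. They left later placement of jobs, and multiple servers, for future work.

The restriction to the earliest slot can be expensive. Let all jobs have length 1. For $j=1,\dots,K$, let a job have value $2^j$ and maximum delay $K-j$ with probability $2^{-j}$, and let it have value 0 otherwise. The server is always free, so an earliest-slot menu is a single price and earns less than 2 per step. A provider who charges $2^j$ for returning the result with delay $K-j$ earns $K$ per step. This suggests a stronger benchmark.

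**Question.** Can one efficiently compute, for every job distribution, a mechanism that earns almost as much as the best truthful online mechanism?

We show that one can. There are three difficulties. (i) Once jobs may be reordered, the state of the system is the set of waiting jobs, and there are exponentially many states. (ii) Lengths and deadlines cannot simply be rounded, because a job that fits exactly before another's deadline may then no longer fit. (iii) Revenue may be spread evenly over many scales of length, value and delay, so no bounded number of job classes captures it.

### 1.1 Summary of Our Results

Let $n$ be the number of job types, and let $K$ bound the length plus the delay of any job. As in [1], efficiency means time polynomial in $n$ and $K$.

1. For one server and any fixed $\varepsilon>0$, we compute in polynomial time a truthful mechanism with a $1-\varepsilon$ fraction of the optimal revenue (Theorem 8). The guarantee holds simultaneously for all horizons $T=\Omega(K/\varepsilon)$.

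2. We give a polynomial-time approximation scheme for the optimal online policy for non-preemptive weighted throughput with i.i.d. arrivals (Theorem 6). To our knowledge, none was known even for unit-length jobs.

3. For $m$ identical servers, both results hold in time $(nK)^{O_\varepsilon(\log^3K)}$, and in polynomial time once $m=\Omega(\varepsilon^{-3})$.

Our mechanisms are not posted prices. They are truthful in the Bayesian sense, need not decide on a job when it arrives, and return each result at its reported deadline. The benchmark has the same powers, and it contains the mechanisms of [1].

### 1.2 Related Work

The closest work is [1]. When jobs cannot wait, Kash, Key and Suksompong [2] obtain half of the optimal welfare with one price per unit of time. Chawla et al. [3] obtain near-optimal welfare when capacity is large.

Returning a job only at its reported deadline goes back to Porter [4], and Afèche [5] showed that such strategic delay can be needed for optimal revenue in queues. Private deadlines complicate dynamic mechanism design even for one object [6]. Without capacity constraints, our agents are single-minded buyers of partially ordered services [7, 8].

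Offline throughput maximization has a quasi-polynomial approximation scheme with speed augmentation [9], and recently improved constant-factor approximations in the unweighted case [10, 11]. Approximation schemes against the optimal online policy are known for laminar selection of constant depth [12] and for matching with a constant number of queues [13]. The latter work also treats short and long queues separately.

We borrow several techniques. The passage from weights to revenue follows Cai, Daskalakis and Weinberg [14]. Replacing an item by one from a neighbouring size group comes from bin packing [15, 16], and is used for job slots in [10]. The index in the proof of Lemma 1 is modelled on the Gittins index for branching bandits [17].

### 1.3 Structure of the Paper

Section 2 defines the model. Section 3 solves the scheduling problem through a Markov Decision Process (MDP) of polynomial size. Section 4 derives the mechanism, and Section 5 lists open problems. Appendix A contains the proofs for Section 3, and Appendix B treats multiple servers.

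## 2 Model

**Notation.** A type is a triple $\theta=(\ell,v,d)$ of an integer length $\ell\ge1$, a rational value $v\ge0$ and an integer maximum delay $d\ge0$. There are $n$ types, with rational probabilities $q_\theta>0$, and $K\ge2$ bounds every $\ell+d$. Running times omit a polynomial factor in the bit length of the input. We assume that $\varepsilon\le1/10$ and that $1/\varepsilon$ is an integer. The notation $O(\cdot)$ hides absolute constants, and $O_\varepsilon(\cdot)$ hides constants depending on $\varepsilon$.

**Non-Preemptive Job Scheduling.** At each time $t=1,2,\dots$ one agent arrives, with an independent type. The provider may give her one interval $[a,b)$, with $a\ge t$, on one of $m$ servers. The interval is fixed when it begins, and intervals on the same server are disjoint. The provider may also withhold the result until a time $e$. The agent is *served*, and obtains $v$, if
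$$b-a\ge\ell\qquad\text{and}\qquad\max\{a+\ell,\,e\}\le t+d+\ell .$$
Without withholding, this is the condition in [1].

**Mechanisms.** Each agent reports a type on arrival. A mechanism chooses intervals, release times and payments online from the reports, possibly at random. It is *truthful* if, when the others report honestly, an honest report maximizes each agent's expected value minus payment, and this expectation is non-negative. Expectations are over the other agents' types and the mechanism's coins.

**Revenue Objective.** Let $\mathsf{OPT}_T$ be the supremum, over truthful mechanisms, of the expected total payment of the first $T$ agents.

**Weighted Scheduling.** In this auxiliary problem, types are observed and have weights $w_\theta\ge0$. An *episode* of length $T$ has arrivals at times $1,\dots,T$. A *scheduler* is a randomized online algorithm for an episode. Let $W_T$ be the largest expected weight it can serve.

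A scheduler can simulate jobs and idle through their intervals, so $W_{S+T}\le W_S+W_T$. Hence $W_T/T$ converges to its infimum, the *rate* $g=g(w)$. Episodes can also be repeated every $T+K$ steps. Therefore
$$gT\le W_T\le g\,(T+K).\tag{1}$$

We may *delete* a type, treating its arrivals as empty, or *split* it into copies using a coin. The *mass* of a set of types is $\sum q_\theta w_\theta$, and its *load* is $\sum q_\theta\ell_\theta$. On one server, a schedule divides time into *blocks*, each a job or a single idle step. We say that the step $[t-1,t)$, and the block containing it, *produce* the arrival at time $t$.

## 3 Near-Optimal Strategies for Weighted Scheduling

We assume $m=1$ until Theorem 6.

### 3.1 Bounding the Offered Weight

Delete the types of weight zero, and assume some type remains. Round the weights down to powers of $1+\varepsilon$, which loses a factor of at most $1+\varepsilon$. Then rescale them so that
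$$\textstyle\sum_\theta q_\theta(w_\theta-\ell_\theta)_+=1.\tag{2}$$
Let $k=O_\varepsilon(\log K)$ be the number of possible weights in $[\varepsilon,2K)$.

The mass may be far larger than the rate. Our first lemma removes this excess, so that later we can afford to lose a small fraction of *all* arriving jobs.

**Lemma 1.** *We have $1\le g\le2$. By splitting and deleting types, one can list in polynomial time a family of instances, one of which has rate at least $g-O(\varepsilon)$. Each has total mass at most $M:=3/\varepsilon$, and all its types satisfy $w\ge\varepsilon\ell$.*

From now on we work with one listed instance.

### 3.2 Grouping the Types

Set
$$\delta=\varepsilon^3,\qquad\gamma=\varepsilon^8,\qquad\eta=\varepsilon^{12},\qquad\Lambda=\varepsilon^{-28}.$$
The episode length $H$ is a power of two in $[K/\delta,2K/\delta]$. A type is *tight* if $d\le\Lambda w$, and *loose* otherwise.

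**Columns and Buckets.** For a loose type, let $B$ be the power of two with $1/\delta\le d/B<2/\delta$, and let $h=\lfloor d/B\rfloor$. Loose types with the same pair $(B,h)$ form a *column* $c$. We write $\mu_c$ for its mass and put $d_c=hB$. There are $O_\varepsilon(\log K)$ columns. Each value of $B$ has at most $1/\delta$ columns, so for all $y>0$,
$$\sum_{c:\,d_c<y}d_c\le\frac{4y}{\delta},\qquad\sum_{c:\,d_c\ge y}\frac1{B_c}\le\frac4{\delta^2y}.\tag{3}$$
Every loose type has $w<2B/(\delta\Lambda)\le\eta^2B$, and hence $\ell\le B$.

For $i\in\mathbb Z$, *bucket* $i$ of a column consists of the arrival times in $(iB,(i+1)B]$. It *expires* at time $(i+h)B$, and is *open* during $[(i+1)B,(i+h)B]$. A job started by the expiry of its bucket meets its deadline.

**Labels and Bins.** A column is *heavy* if $\mu_c\ge\eta$, and *light* otherwise. A *cell* consists of the types in one column with one weight $w$. There are three kinds of cells.

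- A cell is *sparse* if $w>\eta\mu_cB$. This happens only in light columns.
- A non-sparse cell is *thick* if its column is heavy or its own mass is at least $\eta\mu_c$.
- All other cells are *thin*.

To *cut* an ordered set of types is to divide it into $1/\delta$ consecutive groups of equal mass, splitting types where needed. We partition each column as follows.

- **(a)** Sort each sparse cell by increasing length and cut it. These groups are *labels*.
- **(b)** Sort each thick cell by increasing length and cut it. These groups are *bins*.
- **(c)** Divide the thin types with $\ell>\delta w$ into $O(\varepsilon^{-2})$ classes, within which $\ell/w$ varies by a factor of at most $1+\varepsilon$. Sort each class by increasing weight and cut it. These groups are also bins.
- **(d)** The thin types with $\ell\le\delta w$, if any, form one more bin, called the *slim bin*.

There are at most $M/\eta$ heavy columns, each with at most $k/\delta$ bins. Each light column has $O_\varepsilon(1)$ bins. So there are $O_\varepsilon(\log K)$ bins in total. We write $q_\beta$, $\mu_\beta$ and $w_\beta$ for the probability, mass and largest weight of a bin $\beta$.

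### 3.3 A Markov Decision Process of Polynomial Size

The controller sees the type of a tight arrival, but only the label or bin of a loose one. Its state consists of the time $t\le H+K$, the remaining busy time of the server, and the following data.

- At most $N=O_\varepsilon(1)$ stored tight jobs, with their types and arrival times.
- Stored jobs from sparse cells, recorded by label and bucket, of total *size* at most $Z=O_\varepsilon(\log K)$. A job has size $j$ if its weight is the $j$-th smallest sparse weight in its column.
- A number of *tokens* for each bin and each open bucket. Every bucket starts with $R=\delta^{-2}$ tokens, regardless of the arrivals and even if it lies outside the episode.

The caps $N$ and $Z$ are fixed in Appendix A.4. Arrivals may be stored within the caps, and expired jobs are forgotten.

When the server is free, the controller may idle for a step, or start a stored job and collect its weight. A labelled job blocks the server for the largest length in its label. The controller may instead *probe* an open bucket of a bin $\beta$ that still has a token. With probability $R/(R+q_\beta B)$, one token is destroyed and no time passes. Otherwise a job is sampled from the distribution conditioned on $\beta$, it is started, and its weight is collected.

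The tokens describe a large random stock of jobs with a constant number of bits. Let $U^*$ be the optimal expected reward of this MDP.

**Lemma 2.** *In time $(nK)^{O_\varepsilon(1)}$ one can compute a scheduler with expected weight at least $U^*-O(\varepsilon)H$, together with the exact expected number of jobs of each type that it serves.*

### 3.4 Near-Optimality of the Process

It remains to show that the MDP can imitate an optimal scheduler. A block is *long* for column $c$ if its length exceeds $\gamma d_c$, and *short* otherwise. A loose job arriving at $t$ is *calm* if no block that is long for its column begins or ends in $[t,t+d]$.

**Lemma 3.** *For every scheduler, the arriving jobs of light columns that are not calm have expected total weight $O(\varepsilon)H$.*

A calm job that waits for a long time waits behind many short blocks. Skipping a random $\varepsilon$ fraction of all blocks therefore gives it a margin, and increases no job's waiting time. This lets us round its deadline.

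**Lemma 4.** *Some scheduler has expected weight at least $W_H-O(\varepsilon)H$ and never starts a job of a light column after its bucket expires.*

The controller simulates this scheduler and fills each of its intervals with jobs that are no longer in total and almost as valuable. The intervals are never moved, so the exact deadlines of tight jobs are respected.

**Lemma 5.** *$U^*\ge W_H-O(\varepsilon)H$.*

Define the *service vector* $y$ of a scheduler by
$$y_\theta=\frac{\mathbb E[\text{number of type-}\theta\text{ jobs served}]}{q_\theta\,(H+K)},$$
and write $\langle w,y\rangle=\sum_\theta q_\theta w_\theta y_\theta$.

**Theorem 6.** *Given any distribution and rational weights $w\ge0$, one can deterministically compute a scheduler, for some episode length $H=O_\varepsilon(K)$, and its exact service vector $y$, such that $\langle w,y\rangle\ge(1-O(\varepsilon))\,g(w)$. The running time is*

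1. *$(nK)^{O_\varepsilon(1)}$ if $m=1$ or $m\ge\varepsilon^{-3}$;*
2. *$(nK)^{O_\varepsilon(\log^3K)}$ for every $m$.*

*Proof.* For $m=1$, apply Lemma 2 to every instance listed by Lemma 1 and keep the best scheduler. By Lemma 5 and (1), it earns at least $(g-O(\varepsilon))H$. The claim follows since $g\ge1$ and $K\le\delta H$. The case $m>1$ is proved in Appendix B. ∎

## 4 From Scheduling to Revenue

### 4.1 An Upper Bound for All Mechanisms

Say that $\theta'$ *covers* $\theta$ if $\ell'\ge\ell$ and $d'+\ell'\le d+\ell$. In that case every outcome that serves $\theta'$ also serves $\theta$. Let $\mathcal C$ be the cone of vectors $(x,p)\ge0$ such that, for all $\theta$ and $\theta'$,
$$v_\theta x_\theta-p_\theta\ge0,\qquad v_\theta x_\theta-p_\theta\ge v_\theta\,\mathbb I[\theta'\text{ covers }\theta]\,x_{\theta'}-p_{\theta'}.\tag{4}$$
Define
$$\mathcal W=\{w\ge0:\ \langle\mathbf 1,p\rangle\le\langle w,x\rangle\text{ for all }(x,p)\in\mathcal C\},\qquad G=\inf_{w\in\mathcal W}g(w).$$
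By linear programming duality, for every $y\ge0$,
$$\mathsf{Rev}(y):=\max\{\langle\mathbf 1,p\rangle:(x,p)\in\mathcal C,\ x\le y\}=\min_{w\in\mathcal W}\langle w,y\rangle.\tag{5}$$

**Lemma 7.** *$\mathsf{OPT}_T\le(T+K)\,G$ for every $T$.*

*Proof.* Fix a truthful mechanism. Let $x_\theta$ and $p_\theta$ be the service probability and expected payment of type $\theta$, averaged over the first $T$ agents. Truthfulness implies (4).

If some $p_\theta$ is negative, add $-\min_\theta p_\theta$ to all payments. This raises revenue and preserves (4), because reporting the cheapest type already guarantees utility $-\min_\theta p_\theta$. So we may assume $(x,p)\in\mathcal C$.

For $w\in\mathcal W$, the revenue is then at most $T\langle w,x\rangle\le W_T\le(T+K)g(w)$. ∎

### 4.2 Performance of the Computed Mechanism

**Theorem 8.** *For every distribution, one can deterministically compute, within the time bounds of Theorem 6, a truthful mechanism whose expected revenue from the first $T$ agents is at least*
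$$(1-O(\varepsilon))\,\frac{T}{T+K}\,\mathsf{OPT}_T\qquad\text{for every }T.$$
*An honest agent pays only if she is served, and never pays more than her value.*

*Proof.* Let $\bar v=\langle v,\mathbf 1\rangle$, which we may assume is positive. Since $v\in\mathcal W$, we have $G\le\bar v$. Taking $T=1$ in (1) gives
$$g(w)\ge\langle w,\mathbf 1\rangle/(K+1).\tag{6}$$
A single price shows that $\mathsf{Rev}(\mathbf 1)\ge\bar v/n$. By (5) and (6), $G\ge\bar v/(n(K+1))$.

Round service vectors down to multiples of $\varepsilon/(K+1)$. By (6) and Theorem 6, for any $w$ we can compute a rounded vector $\hat y$ with $\langle w,\hat y\rangle\ge\alpha g(w)$, where $\alpha=1-O(\varepsilon)$. For a target $\tau$, run the ellipsoid method [18] on
$$\{w\in\mathcal W:\ \langle w,\hat y\rangle\le\tau\text{ for every rounded service vector }\hat y\}.$$
Its constraints have polynomial bit length, and $\mathcal W$ can be separated by linear programming. At a query point $w\in\mathcal W$ we try the vector given by Theorem 6, and abandon the run if it does not separate.

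If $\tau<\alpha G$, that vector always separates. The run then ends with polynomially many vectors $\hat y^j$ whose constraints already make the set empty. By (5) and duality, some convex combination of them has $\mathsf{Rev}$ at least $\tau$.

We try the targets $\tau=(1-\varepsilon)^i\bar v$ in decreasing order until a run succeeds. One more linear program then gives probabilities $\lambda_j$ and a point $(x,p)\in\mathcal C$ with
$$\langle\mathbf 1,p\rangle\ge(1-O(\varepsilon))G,\qquad x\le y:=\textstyle\sum_j\lambda_jy^j,$$
where the $y^j$ are the exact service vectors.

The mechanism secretly picks scheduler $j$ with probability $\lambda_j$. It repeats that scheduler's episode every $H+K$ steps, with a secret uniform offset, and rejects the arrivals between episodes. Any part of the first episode before time 1 is simulated. An agent who reports $\theta$, at any time, is thus selected with probability exactly $y_\theta$.

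A selected job is run with probability $x_\theta/y_\theta$, and otherwise its interval is left empty. If run, it receives exactly its reported length, is released at its reported deadline, and pays $p_\theta/x_\theta\le v_\theta$.

Such an outcome for the report $\theta'$ serves the type $\theta$ if and only if $\theta'$ covers $\theta$. So (4) says exactly that the mechanism is truthful. Each agent pays $\langle\mathbf 1,p\rangle$ in expectation, and Lemma 7 completes the proof. ∎

If maximum delays are public, the same proof works in the model without withholding. One lets $\theta'$ cover $\theta$ when $\ell'\ge\ell$, and imposes the second constraint of (4) only between types with equal $d$.

## 5 Conclusions and Future Work

The optimal revenue from a single non-preemptive server can be approximated to any fixed accuracy in polynomial time, with no assumption on the job distribution. The scheduler needs only a constant number of exact jobs, together with a few bits for each scale of delay on average.

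**Future Work.** For $2\le m<\varepsilon^{-3}$ we obtain only quasi-polynomial time. The proofs of Lemmas 1 and 4 remove blocks from the timeline, which is not possible while another server is busy. Our exponent is a large polynomial in $1/\varepsilon$, and we do not know whether a fully polynomial scheme exists. It would also be interesting to approximate the best dominant-strategy mechanism, or the best mechanism that must accept or reject each job on arrival.

## A Detailed Proofs

### A.1 Bounding the Offered Weight

**Proof of Lemma 1.** An *$\ell$-excursion* is a randomized online strategy that starts with no job waiting and spends $\ell$ steps on a *root* block. It continues with idle steps and with jobs produced by its own blocks, and stops after boundedly many blocks. Define
$$C_z(\ell)=\inf\ \mathbb E[\,z\cdot\text{duration}-\text{weight served after the root}\,],$$
where the infimum is over $\ell$-excursions.

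Excursions can be repeated back to back, with the root left idle. By the renewal-reward theorem, $C_z(\ell)\ge0$ for $z\ge g$.

Consider the excursion that idles once and then runs the arrival if $w>\ell$. By (2), its expected weight equals its expected duration, so $g\ge1$. Conversely, the weight served by any schedule is at most its busy time plus the sum of $(w-\ell)_+$ over the arrivals. So $g\le2$.

Delete the types with $w<\varepsilon\ell$. This preserves (2) and lowers the rate by at most $\varepsilon$. Below, $g$ and $C_z$ refer to the remaining instance.

*An index.* The function $C_z(\ell)$ is non-decreasing in $\ell$, because a root can be followed by idle steps. On $z\ge g$ it is a finite infimum of affine functions of $z$ with slopes at least 1. It is therefore continuous, strictly increasing and unbounded there.

Call a type *useful* if $w\ge C_g(\ell)$. Its *index* is the $z\ge g$ with $C_z(\ell)=w$. Within one weight class, ordered by length, the useful types form a prefix and their indices are non-increasing.

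*Separating a schedule.* Take an excursion, or a scheduler whose first step $[0,1)$ is viewed as its root. Fix a set $F$ of types, and divide the blocks into pieces as follows.

- Each served job with type in $F$ is the root of a new piece.
- Every other served job joins the piece of the block that produced it.
- The original root and all idle steps belong to piece 0.

Given the history at its root, each piece, with its blocks concatenated, is itself an excursion. Indeed, the piece of a block is known when the block begins. So the other blocks can be simulated in zero time with simulated arrivals, and this only shortens waiting times.

Let the *net gain* at price $z$ be the weight served, including the root's, minus $z$ times the duration. A piece rooted at a job $(w,\ell)$ then has conditional expected net gain at most $w-C_z(\ell)$.

*Case 1: the useful types have load at most $1/\varepsilon$.* Keep exactly these types. Let $F$ be the set of the others, and choose $\kappa>0$ with $C_g(\ell)-w\ge\kappa$ on $F$. Separate an optimal scheduler for $T$ arrivals.

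By (1), its expected net gain at price $g$ is at least $-gK$. Piece 0 contributes at most 0, and each other piece at most $-\kappa$. So the expected number of jobs served from $F$ is at most $gK/\kappa$, for all $T$. Deleting $F$ therefore leaves the rate unchanged.

*Case 2: their load exceeds $1/\varepsilon$.* Keep types in order of non-increasing index until the load is exactly $1/\varepsilon$, splitting the last one if needed. Break ties consistently with the length order in each weight class. Let $z\ge g$ be the last index, and let $F$ be the set of types not kept. Kept types have $w\ge C_z(\ell)$, and types in $F$ have $w\le C_z(\ell)$.

Fix $\xi>0$. Each kept type is the root of an excursion with expected net gain at least $-\xi$ at price $z$. Separate it along $F$. Its piece 0 serves only kept types and still has expected net gain at least $-\xi$.

Now repeat the following cycle: idle once, and if the arrival is kept, run its piece 0. The expected busy time $b$ of a cycle is at least the kept load $1/\varepsilon$. The rate is therefore at least
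$$\frac{zb-\xi}{1+b}\ge\frac g{1+\varepsilon}-\xi .$$
Let $\xi\to0$.

*Enumeration.* In both cases we keep a prefix of every weight class, with total load at most $1/\varepsilon$. Keeping more cannot lower the rate. By (2), the types with $w\ge2K$ have load at most 1, and we keep them all.

For the other $k$ classes, round the kept loads up to multiples of $1/(\varepsilon k)$. The rounded loads sum to at most $2/\varepsilon$, so there are at most $\binom{3k}{k}=K^{O_\varepsilon(1)}$ possibilities. We list them all. By (2), each listed instance has mass at most $1+(2/\varepsilon+1)\le M$. ∎

### A.2 MDP Algorithm and Correctness

For a bin $\beta$ and a bucket $i$, let $A_{\beta,i}$ be the total weight of its arrivals, which is zero outside the episode. Let $S_{\beta,i}$ be the total weight it would yield if probed until its tokens ran out. Put
$$\Delta_\beta=\sum_{-2K\le iB\le H+K}\big(|A_{\beta,i}-\mu_\beta B|+|S_{\beta,i}-\mu_\beta B|\big).$$

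**Claim 9.** *$\sum_\beta\mathbb E\,\Delta_\beta=O(\delta MH)$.*

*Proof.* Each token yields a geometric number of jobs with mean $q_\beta B/R$. So a bucket yields a number of jobs with mean $q_\beta B$ and variance $q_\beta B+(q_\beta B)^2/R$. It follows that $S_{\beta,i}$ has mean $\mu_\beta B$ and variance at most
$$\mu_\beta Bw_\beta+(\delta\mu_\beta B)^2 .$$
The same holds for $A_{\beta,i}$ inside the episode. Since $B$ divides $H$, no bucket lies partly inside. The terms $|A_{\beta,i}-\mu_\beta B|$ outside the episode sum to $O(K\mu_\beta)$. Hence
$$\mathbb E\,\Delta_\beta=O(H)\Big(\sqrt{\mu_\beta w_\beta/B}+\delta\mu_\beta\Big).$$

In column $c$, every $w_\beta$ is at most $\eta\mu_cB$. The weights of thick cells decrease geometrically, and there are $O(\varepsilon^{-5})$ other bins. So $\sum_{\beta\subseteq c}w_\beta=O(\varepsilon^{-5})\,\eta\mu_cB=O(\delta^2)\mu_cB$. By Cauchy–Schwarz, the square roots in column $c$ sum to $O(\delta)\mu_c$. ∎

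**Proof of Lemma 2.** The time, the busy time and the tight jobs take $O_\varepsilon(\log nK)$ bits. The tokens take $O_\varepsilon(1)$ bits per bin. The labelled jobs can be listed column by column, each by its size in unary, its group number and the age of its bucket. This takes $O_\varepsilon(Z+\log K)$ bits.

So there are $(nK)^{O_\varepsilon(1)}$ states. Every transition advances time or destroys a token, so backwards induction finds an optimal policy.

We execute this policy as follows. For each bin and bucket, list the real jobs in arrival order. Continue the list with dummy jobs, sampled independently from the bin. The $j$-th successful probe starts the $j$-th entry, and the server idles if that entry is a dummy. Stored jobs with the same label and bucket are used in arrival order.

Given the bins and labels of the arrivals, their types are independent and have the conditional distributions. So the execution has exactly the law of the MDP. All real jobs are started within their windows. The dummies started from one bucket weigh at most $(S_{\beta,i}-A_{\beta,i})_+$. By Claim 9, they weigh $O(\varepsilon)H$ in expectation overall.

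A forward pass over the Markov chain gives the expected number of jobs served for each tight type and each label. For one bin and one bucket, add two counters to the state, for arrivals and for successful probes. A forward pass then gives the expected number of real jobs started from that bucket. Finally, whether a loose job is started is independent of its own type, given its label or bin. These totals therefore divide among the types in proportion to their probabilities. ∎

### A.3 Rounding the Deadlines of Light Columns

**Proof of Lemma 3.** For a light column $c$, divide the episode into at most $2H/d_c$ segments of length $d_c$, the last possibly shorter. Let $Y$ be the weight of the column's arrivals in one segment. Each job weighs at most $2d_c/\Lambda$, so
$$\mathbb EY\le\eta d_c,\qquad\operatorname{Var}Y\le2\mu_cd_c^2/\Lambda .$$
We have $(Y-2\eta d_c)_+\le(Y-\mathbb EY)^2/(\eta d_c)$. Summed over all segments and light columns, these excesses have expectation at most $4MH/(\Lambda\eta)$.

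A block that is long for $c$ makes jobs non-calm in at most six segments of $c$. Apart from their excesses, these segments weigh at most $12\eta d_c$. By (3), a block of length $\ell$ is charged at most $48\eta\ell/(\gamma\delta)=48\varepsilon\ell$ over all columns. The blocks have total length at most $H+K$. ∎

We will twice use the following observation. *If a calm job is served, then every block that meets its window is short for its column.* Otherwise a long block would contain the whole window in its interior, and the job could not start.

**Proof of Lemma 4.** Simulate an optimal scheduler, and mark each of its blocks independently with probability $\varepsilon$ when the block begins. A marked block takes no real time, and the arrivals it produces are simulated. An unmarked block takes its full length, and the simulation receives the real arrivals produced during it, up to simulated time $H$. The simulated run has its usual law and is independent of the marks.

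When the simulation starts a job, we run it if its own block and the block that produced it are both unmarked. Its real waiting time is at most its simulated one, so it meets its deadline. For a job of a light column, we also require a real waiting time of at most $(h-1)B$. This guarantees a start by the expiry of its bucket. Unmarked blocks whose jobs are not run are left idle.

The two marks cost at most $2\varepsilon W_H=O(\varepsilon)H$, and non-calm jobs cost $O(\varepsilon)H$ by Lemma 3. Now consider a calm job whose simulated waiting time exceeds $(h-1)B$. That time is less than $(h+1)B$, so it suffices to skip $2B\le\varepsilon d_c/4$ steps of it.

The blocks lying wholly between its arrival and its start are short, and their total length is between $d_c/2$ and $2d_c$. Their marked length has mean at least $\varepsilon d_c/2$ and variance at most $2\varepsilon\gamma d_c^2$. By Chebyshev's inequality, it is below $\varepsilon d_c/4$ with probability at most $32\gamma/\varepsilon$. This costs at most $32\gamma MH/\varepsilon=O(\varepsilon)H$. ∎

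### A.4 Imitating a Scheduler

We first prove a deterministic fact. Fix a column, and call $[uB,(u+1)B)$ *period* $u$. Suppose each bucket holds a finite stock. Some jobs of the column are started within their windows, and each makes a request. A request starting in period $u$ draws from buckets $u-h+2,\dots,u-1$, always from the oldest one that has not run out. It is *starved* if all of them run out before it is satisfied.

**Claim 10.** *There are disjoint ranges $[a,b]$, each of at least $h-2$ buckets, with the following properties.*

1. *Every starved request starts in periods $a+h-2,\dots,b+1$, for one of the ranges.*
2. *The requests starting in those periods draw the entire stock of buckets $a,\dots,b$.*
3. *Those requests are made by jobs that arrived in buckets $a-3,\dots,b+1$.*

*Proof.* Consider the maximal ranges of consecutive buckets that eventually run out. The buckets of a starved request lie in one of them. For each maximal range containing the buckets of some starved request, let $a$ be its first bucket, and let $b+1$ be the last period of such a request. This gives the first property.

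Bucket $a-1$ never runs out, and it is available through period $a+h-3$. So no bucket from $a$ onwards is touched before period $a+h-2$. Each of $a,\dots,b$ has run out by the end of the last starved request, since it is either available to that request or never available again. This gives the second property.

Since $d<(h+1)B$, a job started in period $u$ arrived in buckets $u-h-1,\dots,u$. This gives the third. ∎

**Proof of Lemma 5.** We describe a randomized, history-dependent controller. Its expected reward is a lower bound on $U^*$.

*The simulation.* The controller turns each arrival into a *virtual* job.

- A tight job is copied.
- A job in a bin is replaced by a fresh sample from that bin.
- A labelled job is replaced by a sample from the next label of its cell, cyclically.

Labels of one cell have equal probability. So the virtual jobs are i.i.d. with the original law, and they are independent of the outcomes of probes. The controller runs the scheduler of Lemma 4 on them. We call the interval given to a virtual job its *slot*, and we bound the weight lost in imitating the slots.

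Slots of jobs in the first group of a cut are left empty. This costs at most $\delta MH$.

*Tight jobs.* The expected number of earlier tight jobs still within their windows is at most $\sum_{\theta\text{ tight}}q_\theta d_\theta\le\Lambda M$. Store a new tight job if this number is below $N=\Lambda M^2/\varepsilon$, and run it in its slot. By Markov's inequality, storing fails with probability at most $\varepsilon/M$, independently of the new job's type. This costs at most $\varepsilon H$.

*Labelled jobs.* A cell whose jobs have size $j$ has weight at least $(1+\varepsilon)^{j-1}\eta\mu_cB$. Its probability is therefore at most $(1+\varepsilon)^{1-j}/(\eta B)$. The earlier unexpired labelled jobs of one column have expected total size at most
$$\frac h\eta\sum_{j\ge1}j(1+\varepsilon)^{1-j}=O_\varepsilon(1).$$
Let $Z_0=O_\varepsilon(\log K)$ be the sum of these bounds over the columns, and set $Z=Z_0M/\varepsilon+k$. Store a new labelled job if the earlier ones have total size at most $Z_0M/\varepsilon$. As before, this costs at most $\varepsilon H$.

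A stored job runs in the slot of the virtual job it generated, unless that job is in the first label. The two have the same weight and bucket, and the slot is long enough. By Lemma 4, the bucket has not expired.

*Bins of kinds (b) and (c).* Consider a slot of weight $w$ and length $\ell$, whose job lies in a bin $\beta'$. Let $\beta$ be the preceding bin of the same cut. Probe $\beta$ by the rule of Claim 10 until the weight drawn is at least $(1-2\varepsilon)w$, or the request is starved. Since $\ell\le B$, the buckets used are open throughout the slot.

In kind (b), this draws at most one job, of weight $w$ and length at most $\ell$.

In kind (c), we make the request only if $w_\beta\le\varepsilon w$. The weight drawn is then at most $(1-\varepsilon)w$, and its total length is at most $(1+\varepsilon)(1-\varepsilon)\ell\le\ell$. The excluded types of $\beta'$ have weights in $[w_\beta,w_\beta/\varepsilon)$, so they lie in $O(\varepsilon^{-2})$ thin cells. There are $O(\varepsilon^{-5})$ such bins per column, so the excluded mass is $O(\varepsilon^{-7})\eta M=O(\varepsilon)$.

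In both kinds the jobs drawn fit in the slot and weigh at most $w$. Requests that are not starved lose at most a $2\varepsilon$ fraction of their weight, which costs at most $2\varepsilon W_H$.

Let $A$ now refer to the virtual arrivals. By Claim 10, the starved requests belonging to a range $[a,b]$ lose at most
$$\sum_{i=a-3}^{b+1}A_{\beta',i}-\sum_{i=a}^bS_{\beta,i}.$$
The first sum has four more terms than the second, and $\mu_{\beta'}=\mu_\beta$. There are $O(\delta H/B)$ ranges, and each $A_{\beta',i}$ appears for at most two of them. The loss for this pair of bins is thus at most $O(\delta)\mu_\beta H+2\Delta_{\beta'}+\Delta_\beta$. By Claim 9, the expected total over all bins is $O(\delta MH)$.

*Slim bins.* The slots of slim jobs are left empty, and these bins get their own time. Consider a column with a slim bin $\beta$. Its types satisfy $1\le\ell\le\delta w\le\delta\mu_cB$, so
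$$\rho_c:=\lceil2\delta\mu_cB\rceil\le3\delta\mu_cB\le B.$$
At the outset, reserve an interval of length $\rho_c$ for each bucket $i$ of the episode. Its start is an independent uniform integer in period $i+1$. Any fixed step is reserved with probability at most $\sum_c\rho_c/B_c\le3\delta M$.

Cancel a slot, leaving it empty, in either of two cases:

- it begins inside a reserved interval;
- it is short for some column $c$, and a reserved interval of $c$ begins inside it.

By (3), a slot of length $\ell$ is cancelled with probability at most
$$3\delta M+\sum_{c:\,\gamma d_c\ge\ell}\frac{\ell}{B_c}\le3\delta M+\frac{4\gamma}{\delta^2}=O(\varepsilon^2).$$
This costs $O(\varepsilon)H$. The earlier bounds remain valid, because they hold for any subset of the slots.

Use a reserved interval of $c$ if its first step lies in no other reserved interval, and lies in a virtual block that is short for $c$. Both conditions are known when the interval begins. Used intervals are disjoint from each other and from all uncancelled slots.

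In a used interval, probe its bucket until the weight drawn reaches $\mu_\beta B$ or the tokens run out. The weight drawn is at most $2\mu_cB$, so the jobs fit. It is also at least
$$\min\{S_{\beta,i},\mu_\beta B\}\ge A_{\beta,i}-|A_{\beta,i}-\mu_\beta B|-|S_{\beta,i}-\mu_\beta B| .$$

Suppose the simulation serves a calm job of $\beta$ from bucket $i$. Period $i+1$ lies in this job's window, so all blocks meeting that period are short. Given the virtual run and the $S_{\beta,i}$, the reserved interval is then used with probability at least $1-3\delta M$. If no such job is served, then all slots of $\beta$ from bucket $i$ belong to non-calm jobs.

By Lemma 3 and Claim 9, the slim bins therefore lose at most $O(\varepsilon)H+3\delta M^2H+O(\delta MH)=O(\varepsilon)H$.

Adding these losses to that of Lemma 4 proves the lemma. ∎

## B Extensions to Multiple Servers

We complete the proof of Theorem 6.

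### B.1 Many Servers

Let $m\ge\varepsilon^{-3}$ and $H=K/\varepsilon$. The rate is at most
$$\max\Big\{\langle w,x\rangle:\ 0\le x\le1,\ \textstyle\sum_\theta q_\theta\ell_\theta x_\theta\le m\Big\}.$$
Given an optimal $x$, admit a job of type $\theta$ with probability $(1-\varepsilon)x_\theta$. Let $X_t$ count the earlier admitted jobs that would still be running at time $t$ had they all started on arrival. Start an admitted job immediately if $X_t<m$, and reject it otherwise.

The variable $X_t$ is a sum of independent indicators with mean at most $(1-\varepsilon)m$. By Chebyshev's inequality, $\mathbb P[X_t\ge m]\le1/(\varepsilon^2m)\le\varepsilon$. The law of $X_t$, and hence the service vector, is computed by convolution.

### B.2 Few Servers

Let $m<\varepsilon^{-3}$. Round and rescale the weights as in (2). Then $g\ge1$ and the total mass is at most $K+1$. Delete the types with $w<\varepsilon$, which lowers the rate by at most $\varepsilon$. Choose $\delta$ and $H$ as in Section 3.2.

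**Groups.** Call a type *exact* if $d<1/\delta$ or $w\ge2K$. By (2), the latter types have total probability at most $1/K$. Divide the other types into columns and cells as before. There are $O_\varepsilon(\log^2K)$ cells.

Let $L$ be a sufficiently large multiple of $\log K$, depending on $\varepsilon$. Sort each cell by length, and call its prefix of probability $L/(\varepsilon B)$ the *head*. If the cell has no more probability than that, declare all of it exact.

Otherwise, split off an $\varepsilon$ fraction of every type in the head to form group 0, and declare the rest of the head exact. Divide the remainder into consecutive groups $r=1,2,\dots$ of probability $(1+\delta)^rL/B$, the last possibly smaller. Each cell has $O_\varepsilon(\log K)$ groups, and no type in group $r-1$ is longer than a type in group $r$.

**The process.** The state records the time, the $m$ remaining busy times, and up to $N$ exact jobs. It also records the number of stored jobs in each group and unexpired bucket. Groups are treated like labels.

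The number of earlier exact jobs within their windows is a sum of independent indicators with mean $O_\varepsilon(\log^3K)$. By the Chernoff bound, it reaches a suitable $N=O_\varepsilon(\log^3K)$ with probability at most $\varepsilon/(K+1)$. So the cap costs at most $\varepsilon H$.

There are $(nK)^{O_\varepsilon(\log^3K)}$ states. Every policy is directly a scheduler, and its service vector is computed by a forward pass.

**Its value.** Simulate an optimal scheduler for the unsplit instance on the arrivals at times $2K+1,\dots,H-2K$. Exact jobs are copied, and other jobs are resampled from their own groups. By (1), the simulation earns at least $g\,(H-4K)$.

Run exact jobs in their own slots, and leave the slots of group 0 empty. Mark each virtual job of a group $r\ge1$ independently with probability $\varepsilon$, and leave its slot empty too. The simulated scheduler ignores these marks and the splitting coins, so the empty slots cost at most an $\varepsilon$ fraction of its reward.

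Fill the slot of an unmarked job of group $r\ge1$ with one real job of group $r-1$, chosen by the rule of Claim 10. This job has the same weight, fits in the slot, and has not expired. All buckets involved lie inside the episode.

Let $\nu\ge L$ be the expected number of arrivals of group $r-1$ in a bucket. By Chernoff and union bounds, with probability at least $1-\varepsilon/K$, the following holds for all cells, all $r\ge1$ and all buckets of the episode:

- there are at least $(1-\varepsilon/4)\nu$ real jobs of group $r-1$;
- there are at most $(1-\varepsilon/2)\nu$ unmarked virtual jobs of group $r$.

On this event, a starved request would give, by Claim 10, a range of $s\ge h-2$ buckets with $(1-\varepsilon/2)(s+4)>(1-\varepsilon/4)s$. This is impossible, since $s\ge16/\varepsilon$. Off this event, the slots in question weigh at most $2KH$.

The process therefore has value at least $(1-O(\varepsilon))\,gH$. ∎
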